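# How Many Powers Does an Adaptive Score Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive sum of powered score (aSPU) test of Wu, Xu and Pan (2019) combines several power sums of the score vector, so as to remain powerful whether the signal is sparse or dense. We determine how far this approach can go. We consider local alternatives in generalized linear models, including logistic regression, with independent Gaussian predictors, a nuisance parameter of fixed dimension, and $p\le n^{2-\delta}$. The loss of a test is the factor by which $n\|\beta\|^2$ must exceed the Gaussian detection boundary at the least favorable sparsity. To attain a loss $\Lambda>1$, it is necessary and sufficient to use $\{1+o(1)\}\log\log p/\log R(\Lambda)$ powers, where $R$ is explicit. With a fixed number $k\ge2$ of powers, the best loss has order $(\log p)^{1/(k-1)}/(\log\log p)^{(k+1)/(k-1)}$. The lower bounds allow integer powers of any size, the maximum, and any measurable combination rule that keeps its level given the responses and nuisance covariates. The default set $\{1,\dots,6,\infty\}$ has a loss of order $\log p/\log\log p$, whereas the set $\{2,4,8,\dots,\infty\}$ attains a loss of $1.05$.

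*Key words and phrases:* Adaptive tests, Detection boundary, Generalized linear models, Lower bounds, Power sums

## 1. Introduction

When a large set of genetic markers is tested for association with a disease, the number of associated markers is unknown. A sum of squared scores works well if that number is large, and the largest score works well if it is small. For the cases in between, Pan et al. (2014) proposed summing the $\gamma$th powers of the scores for each $\gamma$ in a set $\Gamma$, and using the most significant sum. Xu et al. (2016) developed high-dimensional null theory for this idea in the two-sample problem. Wu, Xu and Pan (2019) did so for generalized linear models (GLMs) with nuisance parameters. They recommended $\Gamma=\{1,\dots,g,\infty\}$ and reported that $g=6$ or $8$ was often enough in simulations.

There are two ways to improve such a test: choose better powers, or combine them better than by the smallest p-value. Kock and Preinerstorfer (2023) asked how many norms, and which ones, should be combined. They constructed a test that is consistent whenever the test based on some fixed norm is. This compares norm tests with one another, but leaves open how close a given number of them can come to the detection boundary.

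In this paper, we answer that question for GLMs with independent Gaussian predictors and local alternatives. We obtain:

- the number of powers needed for each constant loss, with the exact leading constant;
- the order of the best loss for each fixed number $k\ge2$ of powers, and its logarithmic asymptotics for $k=1$;
- the order of the loss of the recommended consecutive sets.

The main difficulty is that the combination rule is arbitrary. Power sums are strongly correlated, so a contrast between them could reveal a signal that none reveals alone. Moreover, sums of very high powers are not asymptotically normal. We address both issues with a translation inequality for the joint law of power sums. Its constant depends on the number of powers but not on their size.

Section 2 describes the existing tests and results. Section 3 presents the new bounds, first without and then with nuisance parameters. Section 4 evaluates the constants, and Section 5 discusses limitations. Complete proofs are in the supplementary material at the end.

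## 2. Some Existing Tests and Results

We observe i.i.d. samples $(Y_i,Z_i,X_i)$, $i=1,\dots,n$, where $X_i$ holds $p$ variables of interest and $Z_i$ holds $q$ covariates. The response follows a canonical GLM,
$$E(Y_i\mid X_i,Z_i)=\psi'(X_i\beta+Z_i\alpha),$$
and we test $H_0:\beta=0$ at a fixed level $\alpha_0\in(0,1)$.

Let $r=(r_1,\dots,r_n)$ be the residuals under $H_0$. The SPU statistic of Wu, Xu and Pan (2019) is $L(\gamma)=\sum_jU_j^\gamma$, where $U_j=n^{-1}\sum_ir_iX_{ij}$. We use the standardized versions
$$W_j=\frac{\sum_ir_iX_{ij}}{\|r\|},\qquad T(\gamma)=\sum_{j=1}^pW_j^\gamma,\qquad T(\infty)=\max_j|W_j|,$$
where $\|\cdot\|$ is the Euclidean norm. Given $r$, each of $L(\gamma)$ and $T(\gamma)$ determines the other.

Write $\ell=\log p$, and define
$$\nu(s)=\begin{cases}2(\sqrt\ell-\sqrt{\log s})^2,&1\le s<p^{1/4},\\ \log(p/s^2),&p^{1/4}\le s\le\sqrt p,\\ 0,&s>\sqrt p.\end{cases}$$
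Consider an observation from $N(\theta,I_p)$, where $\theta$ has $s$ nonzero entries. When $s=p^c$ with $0<c<1/2$, the quantity $\nu(s)$ is the sharp detection threshold for their squared size (Ingster, 1997; Donoho and Jin, 2004). For all $s$, the minimax separation rate for $\|\theta\|^2$ is $(s\wedge\sqrt p)\{\nu(s)+1\}$ (Baraud, 2002; Collier et al., 2017). Ingster et al. (2010) give counterparts for linear regression. These facts motivate our benchmark, but our proofs do not use them.

For related U-statistics, He et al. (2021) and Zhang et al. (2023) showed that the best order increases as the signal becomes sparser. Giessing and Fan (2020) studied norm tests whose exponent may grow with the dimension. Kock and Preinerstorfer (2023, 2024) characterized consistency for each fixed norm and exhibited semi-sparse alternatives missed by both the 2-norm and the maximum. Zhao et al. (2026, Corollary 1) compared the orders $2,4,6,\infty$ at sparsity $\sqrt p/(\log p)^b$. Our hard alternatives are mostly of this semi-sparse kind. What we add is their exact location for general $\Gamma$, and a proof that no function of the power sums detects them.

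**Remark 1.** The closest result we know for arbitrary combination rules is Theorem 1.2 of Hsieh et al. (2026). It bounds in total variation the law of the symmetric polynomials of degree $O(\log p/\log\log p)$, after noise is added, assuming a small low-degree likelihood ratio. Here the degrees are unrestricted, and the alternatives are easy to detect with a different $\Gamma$.

## 3. New Results

### 3.1 Bounds Without Nuisance Parameters

Suppose first that $\alpha=0$ is known, so that $r_i=Y_i-\psi'(0)$. Put $v=\psi''(0)$ and $\theta=\sqrt{nv}\,\beta$. Let $s$ be the number of nonzero entries of $\beta$. We use the following assumptions.

**C1.** Given $(X_i,Z_i)$, the response has density $\exp\{y\zeta-\psi(\zeta)\}$ with respect to a fixed measure, where $\zeta=X_i\beta+Z_i\alpha$. The function $\psi$ is finite on $\mathbb R$, $\psi''>0$, and its second, third and fourth derivatives are bounded.

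**C2.** $X_i\sim N(0,I_p)$, independently of $Z_i$.

**C3.** As $n\to\infty$, we have $p\to\infty$ and $p\le n^{2-\delta}$ for a fixed $\delta>0$.

Assumption C1 covers logistic regression and linear regression with unit variance.

Let $\Gamma$ be a nonempty finite subset of $\{1,2,\dots\}\cup\{\infty\}$. It may depend on $n$ and $p$, but not on the data. A *$\Gamma$-test* is a measurable function $\phi\in[0,1]$ of $Y$, $Z$ and $\{T(\gamma):\gamma\in\Gamma\}$ such that $E_0(\phi\mid Y,Z)\le\alpha_0$.

**Remark 2.** Every level-$\alpha_0$ function of the $T(\gamma)$ is a $\Gamma$-test, because $W\sim N(0,I_p)$ given $(Y,Z)$ under $H_0$. Examples are the minimum p-value, Fisher and Cauchy rules, and the likelihood ratio test of the vector of power sums against any chosen alternative. In logistic regression with $\alpha=0$ we have $\|r\|^2=n/4$, so every level-$\alpha_0$ function of the raw $L(\gamma)$ is also included. Calibrations that use further features of the design matrix are not included.

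For $\Lambda=\Lambda_n\ge1$ and $m\ge1$, define the local alternatives
$$\mathcal B(\Lambda,m)=\Big\{\beta\ne0:\ \|\beta\|\le\frac1{\log n},\quad \|\theta\|^2\ge\Lambda\,(s\wedge\sqrt p)\{\nu(s)+m\}\Big\}.$$
A sequence of tests has *loss at most $\Lambda$* if
$$\lim_{m\to\infty}\liminf_{n\to\infty}\inf_{\beta\in\mathcal B(\Lambda,m)}E_\beta\phi=1.$$
The margin $m$ is needed because, for dense signals, consistency requires $\|\theta\|^2/\sqrt p\to\infty$.

We call $\Gamma$ *blind at $\Lambda$* if there is a sequence $\beta$ that lies eventually in $\mathcal B(\Lambda,m)$ for each fixed $m$, and at which the largest power of a $\Gamma$-test is at most $\alpha_0+o(1)$. In that case no $\Gamma$-test has loss at most $\Lambda$.

All our upper bounds use one rule. Let $\omega_\gamma$ be the $\gamma$th moment of $N(0,1)$, and put $\sigma_\gamma=(p\,\omega_{2\gamma})^{1/2}$ and $c_0=\alpha_0^{-1/2}$. The test $\phi_\Gamma$ rejects if
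$$T(\gamma)>p\,\omega_\gamma+c_0\gamma\sigma_\gamma\quad\text{for some even }\gamma\in\Gamma,\tag{3.1}$$
or if $\infty\in\Gamma$ and $T(\infty)>\sqrt{2\ell}$. By Chebyshev's inequality and a union bound, its conditional size is at most $\alpha_0\pi^2/24+(\pi\ell)^{-1/2}$. Hence it is a $\Gamma$-test for large $p$.

The lower bounds start from the following inequality. We write $d_{\rm TV}$ for total variation distance and $e_l$ for the $l$th unit vector.

**PROPOSITION 1.** *Let $G_1,\dots,G_N$ be independent standard normal variables, and let $\gamma_1<\dots<\gamma_k$ be positive integers. Let $0<\eta\le1$, $t\ge1$ and $\tau\ge(1+\eta)t$. Put*
$$V=\Big(\sum_jG_j^{\gamma_l}\Big)_{l\le k},\qquad M=\max_j|G_j|\,1\{|G_j|>\tau\}.$$
*There is an absolute constant $C$ such that, for all $l\le k$ and $x\in\mathbb R$,*
$$d_{\rm TV}\{(V+xe_l,M),(V,M)\}\le(C/\eta)^{k+1}N^{-1/2}e^{(1+\eta)^2t^2/4}\,(1+|x|t^{-\gamma_l}).$$

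The signal strengths that a given power can detect are described by the function
$$h(b)=1-\log2+\max_{z>0}\{2\log z-(z-b)^2\},\qquad b\ge0.\tag{3.2}$$
The maximizer is $z=(b+\sqrt{b^2+4})/2$. It satisfies $z-b=1/z$ and $1\le z\le1+b$. Thus $h'(b)=2/z$, and $h$ is strictly concave with $h(0)=-\log2$.

**PROPOSITION 2.** *Assume C1–C3 and fix $0<\eta\le1/20$. Put $\gamma_*=0.8\ell$ and $\bar\gamma=\gamma\wedge\gamma_*$. Suppose that $k=|\Gamma|=o(\ell)$ and that, for a sequence $a>0$,*
$$s\le p^{0.6},\qquad\|\beta\|\le1/\log n,\qquad\|\theta\|\to\infty,\qquad\max_j\theta_j^2\le(1-\eta)a^2.$$
*Suppose also that either $a^2\le\ell/100$ or $\max\Gamma\le\gamma_*$. Then, uniformly over $\Gamma$-tests,*
$$E_\beta\phi\le\alpha_0+o(1)+(C/\eta)^{k+1}\frac{s}{\sqrt p}\sum_{\gamma\in\Gamma\setminus\{\infty\}}\exp\Big[\frac{\bar\gamma}2\big\{h(a/\sqrt{\bar\gamma})+3\eta\big\}\Big].\tag{3.3}$$

The functions $h(b)$ and $b^2$ have the same value and slope at $b=1/\sqrt2$, so $h(b)\le b^2$. For $\Lambda>1$, the equation $h(b)=b^2/\Lambda$ has exactly two positive roots $b_-<b_+$. Define
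$$R(\Lambda)=(b_+/b_-)^2.$$
The function $R$ is continuous and increases from $1$ to $\infty$.

**THEOREM 1.** *Assume C1–C3, and fix $\Lambda>1$ and $0<\epsilon<1$.*

*(i) Every $\Gamma$ with $|\Gamma|\le(1-\epsilon)\log\log p/\log R(\Lambda)$ is blind at $\Lambda$.*

*(ii) For fixed $1<Q<R(\Lambda)$, let $\Gamma_Q$ consist of $\infty$ and the numbers $2\lceil Q^j\rceil\le2\ell$, $j=0,1,\dots$. Then $|\Gamma_Q|=\{1+o(1)\}\log\log p/\log Q$, and $\phi_{\Gamma_Q}$ has loss at most $\Lambda$.*

Next we fix the number of powers and optimize their values.

**THEOREM 2.** *Assume C1–C3.*

*(i) Fix $k\ge2$ and put*
$$\lambda_k=\frac{(\log p)^{1/(k-1)}}{(\log\log p)^{(k+1)/(k-1)}}.$$
*There are constants $c,C>0$, depending only on $k$ and $\alpha_0$, such that every $\Gamma$ with $|\Gamma|\le k$ is blind at $c\lambda_k$, and $\phi_\Gamma$ has loss at most $C\lambda_k$ for some set $\Gamma$ of $k$ even powers.*

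*(ii) Put $D=\{(\log2)(\log p)/2\}^{1/2}$ and fix $0<\epsilon<1$. Every $\Gamma$ with one element is blind at $e^{(1-\epsilon)D}$. For $\Gamma=\{2\lceil\ell/(2D)\rceil\}$, the test $\phi_\Gamma$ has loss at most $e^{(1+\epsilon)D}$.*

Finally we consider the recommended sets.

**THEOREM 3.** *Assume C1–C3. Let $\Gamma=\{1,\dots,g,\infty\}$ with $2\le g=o(\ell)$, and put $\lambda=(\ell/g)/\log(\ell/g)$. Then $\Gamma$ is blind at $\lambda/400$, and $\phi_\Gamma$ has loss at most $64\lambda$.*

**Remark 3.** By Theorem 3, the best loss for $\{1,\dots,6,\infty\}$ has order $\log p/\log\log p$, the same as for $\{1,2,\infty\}$. By Theorem 2, two powers chosen to depend on $p$ reduce the order to $\log p/(\log\log p)^3$, and three reduce it to $\sqrt{\log p}/(\log\log p)^2$. A bounded loss requires at least a constant times $\log p$ consecutive powers, but only of order $\log\log p$ geometrically spaced ones.

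### 3.2 Bounds With Nuisance Parameters

Now let $\alpha$ be unknown. Let $\hat\alpha$ be its maximum likelihood estimate under $H_0$, and put $r_i=Y_i-\psi'(Z_i\hat\alpha)$. If $\hat\alpha$ does not exist or $r=0$, take $r=(1,\dots,1)$. Set $v=E\psi''(Z_i\alpha)$ and keep all other definitions. We add one assumption.

**C4.** The dimension $q$, the parameter $\alpha$ and the law of $Z_i$ are fixed. The vector $Z_i$ is bounded, and $E(Z_i^\intercal Z_i)$ is nonsingular.

**THEOREM 4.** *Under C1–C4, Proposition 2 and Theorems 1–3 hold with the estimated nuisance parameter, with the same constants.*

## 4. Numerical Results

Suppose that $b_2^2=Qb_1^2$ and that $h(b_i)>b_i^2/\Lambda$ for $i=1,2$. Then $R(\Lambda)>Q$, so $\phi_{\Gamma_Q}$ has loss at most $\Lambda$. Table 1 gives three such pairs, evaluated from (3.2).

Table 1: Asymptotic loss guaranteed by Theorem 1 for geometric sets of powers.

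| Powers | $Q$ | $b_1^2$ | $b_2^2$ | $h(b_1)$ | $h(b_2)$ | Loss at most |
|---|---|---|---|---|---|---|
| $2,4,8,\dots,\infty$ | 2 | 0.36 | 0.72 | 0.3446 | 0.6935 | 1.05 |
| $2,8,32,\dots,\infty$ | 4 | 0.28 | 1.12 | 0.2374 | 0.9584 | 1.19 |
| $2,16,128,\dots,\infty$ | 8 | 0.23 | 1.84 | 0.1601 | 1.2954 | 1.44 |

Since $h''(1/\sqrt2)=-2/3$, a Taylor expansion gives $\log R(1+\epsilon)\sim\sqrt{12\epsilon}$ as $\epsilon\to0$. A loss of $1+\epsilon$ therefore costs about $\log\log p/\sqrt{12\epsilon}$ powers when $\epsilon$ is small.

## 5. Discussion

In the setting studied, the spacing of the powers determines the worst-case loss. The simple rule (3.1) matches lower bounds that hold for every combination rule. It does so up to the leading constant in the number of powers (Theorem 1), and in the order of the loss (Theorems 2(i) and 3).

Our lower bounds limit any guarantee for $\Gamma$-tests over a class of designs that contains C2. The matching upper bounds are proved only under C2, and the constants for correlated or discrete genotypes remain open. The results are also asymptotic in slowly growing quantities. They do not contradict the good performance that Wu, Xu and Pan (2019) observed for $p$ in the thousands.

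## Supplementary Material

The GLM enters the proofs only through Lemma 1, which we prove both with and without the nuisance parameter. The arguments below therefore prove Theorem 4 as well. Asymptotic inequalities are asserted for all sufficiently large $n$.

### S1. The score vector

**LEMMA 1.** *Suppose that $\|\beta\|\le1/\log n$ and $\|\theta\|\to\infty$, and put $u=\beta/\|\beta\|$.*

*(i) We can write $W=Au+(I-uu^\intercal)G$, where $G\sim N(0,I_p)$ is independent of $(Y,Z,A)$, and $A/\|\theta\|\to1$ in probability.*

*(ii) For fixed $0<\kappa<1$, uniformly over closed symmetric convex sets $K$,*
$$P_\beta(W\in K)\le3P(\kappa\theta+G\in K)+o(1).$$

*Proof.* Put $d=\|\beta\|$, $\xi_i=X_iu$ and $A=\sum_ir_i\xi_i/\|r\|$. The components of the $X_i$ orthogonal to $u$ are independent of $(Y,Z,\xi)$. Given $(Y,Z,\xi)$, we therefore have $W-Au\sim N(0,I-uu^\intercal)$. Adding an independent standard normal component along $u$ defines $G$.

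The gradient at $\alpha$ of the average null log-likelihood is $O_P(n^{-1/2}+d)$. By C1 and C4, with probability tending to one its Hessian is at most $-cI$ on the unit ball around $\alpha$, for some $c>0$. By concavity, $\hat\alpha$ exists with probability tending to one, and $\hat\alpha-\alpha=O_P(n^{-1/2}+d)$. When $\alpha$ is known, take $\hat\alpha=\alpha$.

With $\varepsilon_i=Y_i-\psi'(Z_i\alpha+d\xi_i)$, write
$$r_i=\varepsilon_i+\{\psi'(Z_i\alpha+d\xi_i)-\psi'(Z_i\alpha)\}+\{\psi'(Z_i\alpha)-\psi'(Z_i\hat\alpha)\}.$$
The last two terms have empirical mean square $o_P(1)$. Also $E\varepsilon_i^2\to v$, and $E\varepsilon_i^4$ is bounded. Hence $\|r\|^2/n\to v$ in probability.

Multiply the decomposition by $\xi_i$ and sum over $i$. The first term gives $O_P(\sqrt n)$. By Taylor expansion, the second gives $nvd\{1+o_P(1)\}$. Since $\sum_i\xi_i\psi''(Z_i\alpha)Z_i=O_P(\sqrt n)$, the third gives
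$$O_P(\sqrt n\|\hat\alpha-\alpha\|+n\|\hat\alpha-\alpha\|^2)=O_P(1+nd^2).$$
As $d\to0$ and $\sqrt n\,d\to\infty$, part (i) follows.

For (ii), let $f(t)=P\{tu+(I-uu^\intercal)G\in K\}$. This function is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Thus it is nonincreasing in $|t|$. For $t=\kappa\|\theta\|\ge1$,
$$P(tu+G\in K)=Ef(t+u^\intercal G)\ge f(t)P(-2t\le u^\intercal G\le0)\ge f(t)/3.$$
Finally, $P_\beta(W\in K)=Ef(A)\le f(t)+P(A<t)$. ∎

### S2. Proof of Proposition 1

We first smooth with $k$ observations, using integration by parts as in finite-dimensional Malliavin calculus. We then gain the factor $N^{-1/2}$ by the Bernoulli decomposition underlying the coupling of Mineka (1973); see also Mattner and Roos (2007). Put $F(x)=(x^{\gamma_1},\dots,x^{\gamma_k})$.

**LEMMA 2.** *Let $y_1,\dots,y_k$ be independent, with $y_i$ uniform on $I_i=1+(\eta/k)[i-1,i-1/2]$. Put $V_0=\sum_iF(y_i)$ and $B=(200/\eta)^k$. Then $d_{\rm TV}(V_0+xe_l,V_0)\le B|x|$.*

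*Proof.* Let $J=(\gamma_jy_i^{\gamma_j-1})_{j,i}$ be the Jacobian of $V_0$. We first bound $w=J^{-1}e_l$. We use three standard facts about Schur polynomials $\mathsf s_\rho$, which have nonnegative coefficients (Macdonald, 1995, Chapter I, Sections 3 and 5). Write $y_{-i}$ for $y$ with $y_i$ deleted.

(a) If $\rho$ has parts $\gamma_j-j+1$, $j\le k$, then $|\det(y_i^{\gamma_j})|=\mathsf s_\rho(y)\prod_{i<j}|y_i-y_j|$.

(b) The branching rule states that $\mathsf s_\rho(y)=\sum_{\rho'}y_i^{|\rho|-|\rho'|}\mathsf s_{\rho'}(y_{-i})$. The sum is over partitions $\rho'$ that interlace $\rho$.

(c) The Pieri rule states that $\mathsf e_j\mathsf s_{\rho'}=\sum_{\rho''}\mathsf s_{\rho''}$. Here $\mathsf e_j$ is the $j$th elementary symmetric polynomial, and the sum is over partitions obtained by adding one to $j$ different parts of $\rho'$, zero parts allowed.

Let $\rho'$ be $\rho$ with the part $\gamma_l-l+1$ deleted. It interlaces $\rho$. The partition $\rho''$ attached by (a) to the exponents $\{\gamma_j:j\ne l\}$ is obtained by adding one to the $k-l$ largest parts of $\rho'$. Since every $y_j$ lies in $[1,2]$, facts (c) and (b) give
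$$\mathsf s_{\rho''}(y_{-i})\le\mathsf e_{k-l}(y_{-i})\,\mathsf s_{\rho'}(y_{-i})\le3^{k-1}\mathsf s_\rho(y).$$
Moreover $|y_i-y_j|\ge\eta|i-j|/(2k)$, so
$$\prod_{j\ne i}|y_i-y_j|\ge\Big(\frac\eta{2k}\Big)^{k-1}(i-1)!\,(k-i)!\ge\Big(\frac\eta{4e}\Big)^{k-1}.$$
By (a), $J$ is invertible, and Cramer's rule yields
$$|w_i|=\frac{y_i\,\mathsf s_{\rho''}(y_{-i})}{\gamma_l\,\mathsf s_\rho(y)\prod_{j\ne i}|y_i-y_j|}\le2(12e/\eta)^{k-1}=:w_*.$$

Now fix $y_{-i}$. The cofactor in Cramer's formula for $w_i$ does not involve $y_i$. Thus $w_i$ is a constant divided by a polynomial in $y_i$ that has at most $k$ monomials and no zero on $I_i$. By Descartes' rule of signs, $w_i$ has at most $k$ intervals of monotonicity on $I_i$. Its sign is constant, so its variation on $I_i$ is at most $kw_*$.

For smooth $f:\mathbb R^k\to[0,1]$, the chain rule gives
$$(\partial_lf)(V_0)=\sum_iw_i\,\partial_{y_i}\{f(V_0)\}.$$
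Integrate the $i$th term by parts over $I_i$, where the density is $2k/\eta$. Including the two boundary terms, we get
$$|E(\partial_lf)(V_0)|\le k\cdot\frac{2k}\eta\cdot(k+2)w_*\le B.$$
The last step uses $4k^2(k+2)\le12\cdot6^{k-1}$. Apply this bound to the translates of $f$ and integrate along $e_l$. ∎

*Proof of Proposition 1.* Let $\varphi$ be the standard normal density, and put $\pi_0=\{\eta t/(2k)\}\varphi\{(1+\eta)t\}$. Generate each $G_j$ by first drawing a label. For each $i\le k$, the label is $i$ with probability $\pi_0$, and $G_j$ is then uniform on $tI_i$. Otherwise the label is $0$, and $G_j$ is drawn from the remaining part of the normal law. The labels and the values with label $0$ determine $M$.

Let $N_1$ be the smallest count among the labels $1,\dots,k$. Chernoff's bound gives
$$P(N_1<N\pi_0/2)\le ke^{-N\pi_0/8}\le2k(N\pi_0)^{-1/2}.$$
Form $N_1$ disjoint blocks, each containing one index of every nonzero label. Condition on the labels and on all values outside the blocks. Then $M$ is fixed, and $V$ is a constant plus $N_1$ independent copies of $V_t=\sum_iF(ty_i)$.

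Suppose first that $|x|\le t^{\gamma_l}/(2B)$. By Lemma 2 and rescaling, $d_{\rm TV}(V_t+xe_l,V_t)\le1/2$. So there is a measure of mass $1/2$ such that both it and its translate by $xe_l$ are dominated by the law of $V_t$. Their average is dominated too. Hence, with probability $1/2$, a block sum can be generated as $V'+\chi xe_l$, where $\chi$ is Bernoulli$(1/2)$ and independent of $V'$.

Let $N_2\sim{\rm Bin}(N_1,1/2)$ count the blocks generated in this way, and condition on everything except their Bernoulli variables. The distance between ${\rm Bin}(N_2,1/2)$ and its translate by one equals its largest atom, which is at most $(N_2+1)^{-1/2}$. Also
$$E\{(N_2+1)^{-1/2}\mid N_1\}\le\{2/(N_1+1)\}^{1/2}.$$
Therefore
$$d_{\rm TV}\{(V+xe_l,M),(V,M)\}\le4k(N\pi_0)^{-1/2}.$$
A general $x$ is a sum of at most $1+2B|x|t^{-\gamma_l}$ steps of this size. The triangle inequality, with the values of $B$ and $\pi_0$, completes the proof. ∎

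### S3. Proof of Proposition 2

We need a moment bound. For $x\ge0$ and real $\gamma,w>0$, we have $x^\gamma\le\{\gamma/(ew)\}^\gamma e^{wx}$. Take $w=\sqrt\gamma/z$, where $z$ is the maximizer in (3.2) at $b=a/\sqrt\gamma$. Using $Ee^{w|G_1|}\le2e^{w^2/2}$, we obtain
$$E(|G_1|+a)^\gamma\le2(2\gamma/e)^{\gamma/2}\exp\{\gamma h(a/\sqrt\gamma)/2\}.\tag{S.1}$$

Let $S$ be the support of $\beta$. By Lemma 1, $W=G+(A-u^\intercal G)u$. Hence $W_j=G_j$ for $j\notin S$, and these variables are independent of $(Y,Z,A,G_S)$. Form $(V,M)$ from them as in Proposition 1, using the finite powers in $\Gamma$ and $\tau^2=1.8\ell$.

Let $\mathcal E$ be the event that $|W_j|\le|G_j|+a$ for all $j\in S$. If $\max\Gamma>\gamma_*$, require in addition that $|G_j|+a\le\sqrt{2\gamma_*}$ for all $j\in S$. The event depends only on $(A,G_S)$. The first requirement has probability tending to one by Lemma 1. So does the second, because in that case $a\le0.1\sqrt\ell$, and $\max_{j\in S}|G_j|\le\sqrt{1.3\ell}$ with probability tending to one.

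We also have $P(M>0)\to1$. If $\infty\in\Gamma$, then $\max_j|W_j|=\max_j|G_j|=M$ on $\mathcal E\cap\{M>0\}$.

The finite power sums of $W$ equal $V+\Delta$, where $\Delta_\gamma=\sum_{j\in S}W_j^\gamma$. For the coordinate $\gamma$, take $t=\sqrt{2\bar\gamma}$, which satisfies $(1+\eta)t\le\tau$. On $\mathcal E$,
$$|\Delta_\gamma|t^{-\gamma}\le\sum_{j\in S}\{(|G_j|+a)/t\}^{\bar\gamma}.\tag{S.2}$$
When $\gamma>\gamma_*$, this holds because each ratio is at most one.

Condition on $(Y,Z,A,G_S)$, and apply Proposition 1 one coordinate at a time, with $N=p-s\ge p/2$. Then take expectations using (S.1) and (S.2). The distance between the laws of $(Y,Z,V+\Delta,M)$ and $(Y,Z,V,M)$ is at most
$$o(1)+\frac{(C/\eta)^{k+1}}{\sqrt p}\sum_{\gamma\in\Gamma\setminus\{\infty\}}e^{(1+\eta)^2\bar\gamma/2}\Big[1+2s\,e^{\bar\gamma\{h(a/\sqrt{\bar\gamma})-1\}/2}\Big].$$
Since $e^{(1+\eta)^2\bar\gamma/2}\le p^{0.441}$ and $k=o(\ell)$, the first terms in the brackets contribute $o(1)$. Since $(1+\eta)^2-1\le3\eta$, the second terms give the sum in (3.3).

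The same argument applies with $G_S$ in place of $W_S$. By the triangle inequality, $E_\beta\phi$ exceeds the expectation of $\phi$ computed from $(Y,Z,G)$ by at most twice this bound plus $o(1)$. The latter expectation is at most $\alpha_0$. Indeed, $G$ is independent of $(Y,Z)$, the test has conditional level $\alpha_0$, and by C1 the law of $(Y,Z)$ under $\beta$ is absolutely continuous with respect to its null law. ∎

### S4. Lower bounds in Theorems 1–3

In each application of Proposition 2, the vector $\theta$ has $s$ nonzero entries, all equal to $\sqrt{1-\eta}\,a$. We will always have $\|\theta\|\to\infty$ and $\|\theta\|^2\le p^{1/2+o(1)}$, so C3 gives $\|\beta\|\le1/\log n$.

For $0\le y\le\ell/2$, put $s_y=\lceil\sqrt p\,e^{-y/2}\rceil$. Then $\nu(s_y)\le y$ and $s_y/\sqrt p\le2e^{-y/2}$. Concavity of $h$ and the bound $z\le1+b$ give, for $\eta\le1/20$,
$$h(b)\le-\log2+2b,\qquad h(b)+3\eta\le2\log(1+b)+1/2.\tag{S.3}$$
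In particular, $h(b)+3\eta\le-1/3$ for $b\le1/10$.

*Theorem 1(i).* Choose $\Lambda<\Lambda_1<\Lambda_2$ close to $\Lambda$, and then $\eta$ small with $(1-\eta)\Lambda_1>\Lambda$. By strict concavity, the set $\{b:h(b)+3\eta>b^2/\Lambda_2\}$ is an interval $(b_1,b_2)$ with $b_1>0$. Its endpoints depend continuously on $(\Lambda_2,\eta)$, so we can arrange that
$$(1-\epsilon)\log(b_2^2/b_1^2)<\log R(\Lambda).$$

On the logarithmic scale, the intervals $(\bar\gamma b_1^2,\bar\gamma b_2^2)$, $\gamma\in\Gamma$, then have total length at most $(1-c)\log\ell$ for some $c>0$. The interval $[(\log\ell)^2,\ell/100]$ has length $\{1-o(1)\}\log\ell$ on that scale. So it contains a point $a^2$ outside all of them. For this $a$,
$$\bar\gamma\{h(a/\sqrt{\bar\gamma})+3\eta\}\le a^2/\Lambda_2\qquad\text{for all }\gamma\in\Gamma.$$

Take $y=a^2/\Lambda_1$ and $s=s_y$. Since $y\to\infty$, we have $(1-\eta)a^2\ge\Lambda(y+m)$ for each fixed $m$, so $\beta\in\mathcal B(\Lambda,m)$. The last term of (3.3) is at most
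$$2k(C/\eta)^{k+1}\exp\{-(\Lambda_1^{-1}-\Lambda_2^{-1})a^2/2\}.$$
This tends to zero, because $k=O(\log\ell)$ and $a^2\ge(\log\ell)^2$. ∎

*Theorem 2(i), lower bound.* Let $\Lambda=c\lambda_k$, $H=\log\Lambda$ and $\eta=1/20$. Note that $H\to\infty$.

Suppose first that $\bar\gamma\ge15H$ for every $\gamma\in\Gamma$. Take $a=1$ and $s=\lceil\Lambda^2\sqrt p\rceil$. Then $\beta\in\mathcal B(\Lambda,m)$, and by (S.3) the last term of (3.3) is $O(e^{2H-5H/2})=o(1)$.

Otherwise some power has $\bar\gamma<15H$. Attach to each $\gamma\in\Gamma$ the interval $(\bar\gamma/(200\Lambda),4H\bar\gamma)$. The interval of the smallest power lies below $60H^2$. Each of the others has endpoint ratio $800\Lambda H$. Since $H\le\log\ell$, a small enough $c$ gives
$$(800\Lambda H)^{k-1}<\ell/(120H^2).$$
So some $y\in[60H^2,\ell/2]$ lies in none of the intervals. Take $s=s_y$ and $a^2=2\Lambda y$, so that $\beta\in\mathcal B(\Lambda,m)$. Each $\gamma\in\Gamma$ is of one of two types.

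- If $\bar\gamma\ge200\Lambda y=100a^2$, then $h(a/\sqrt{\bar\gamma})+3\eta<0$.
- If $x=y/\bar\gamma\ge4H$, then (S.3) gives $h(a/\sqrt{\bar\gamma})+3\eta\le H+\log x+3\le x/2$.

A power exceeding $\gamma_*$ must be of the first type, and its presence forces $a^2\le\ell/100$. Thus Proposition 2 applies, and the last term of (3.3) is $O(e^{-y/4})=o(1)$. ∎

*Theorem 2(ii), lower bound.* Let $\Gamma=\{\gamma\}$, $\Lambda=e^{(1-\epsilon)D}$ and $\eta=\epsilon/20$. Note that $\ell/D=2D/\log2$.

If $\bar\gamma\ge\ell/D$, take $a=1$ and $s=\lceil\sqrt p\,e^{(1-\epsilon/2)D}\rceil$. By (S.3), $h(a/\sqrt{\bar\gamma})+3\eta\le-\log2+4\eta$. The last term of (3.3) is therefore
$$O[\exp\{-(\epsilon/2-4\eta/\log2)D\}]=o(1).$$

If $\bar\gamma<\ell/D$, then $\gamma<\gamma_*$. Take $s=1$ and $a^2=4\Lambda\ell$. By (S.3), the logarithm of the last term of (3.3) is at most
$$-\frac\ell2+\frac\ell{2D}\{(1-\epsilon)D+O(\log\ell)\}\to-\infty.$$
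In both cases $\beta\in\mathcal B(\Lambda,m)$. ∎

*Theorem 3, lower bound.* Take $\eta=1/20$, $a^2=\ell/100$, $y=2g\log(\ell/g)$ and $s=s_y$. Here $y\to\infty$, $y=o(\ell)$ and $\lambda y=2\ell$, so $\beta\in\mathcal B(\lambda/400,m)$. For $\gamma\le g$, (S.3) gives
$$\gamma\{h(a/\sqrt\gamma)+3\eta\}\le\gamma\log(\ell/\gamma)\le g\log(\ell/g)=y/2.$$
The last term of (3.3) is at most $2g(20C)^{g+2}(g/\ell)^{g/2}$, which tends to zero. ∎

### S5. Upper bounds in Theorems 1–3

The acceptance region of $\phi_\Gamma$ is closed, symmetric and convex in $W$. Also $\|\theta\|\to\infty$ uniformly on $\mathcal B(\Lambda,m)$. By Lemma 1(ii), it suffices to bound the acceptance probability when $W$ is replaced by $\mu+G$, where $\mu$ has $s$ nonzero entries and
$$\|\mu\|^2\ge\kappa^2\Lambda(s\wedge\sqrt p)\{\nu(s)+m\}.\tag{S.4}$$
We may choose any fixed $\kappa<1$.

We repeatedly use the fact that $|\mu_j+G_j|$ is stochastically increasing in $|\mu_j|$. For even $\gamma$, the formula $\omega_\gamma=(\gamma-1)!!$ gives the standard bounds
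$$\omega_\gamma\le(\gamma/2)^{\gamma/2},\qquad(\gamma/e)^\gamma\le\omega_{2\gamma}\le\min\{\gamma^\gamma,\ 2^\gamma\omega_\gamma^2,\ \sqrt2(2\gamma/e)^\gamma\}.\tag{S.5}$$

**LEMMA 3.** *There is a constant $C_0$, depending only on $\alpha_0$, with the following property. Let $\gamma$ be even and $x\ge1$. Suppose that either*

*(i) $s\le\sqrt p$ and $\|\mu\|^2\ge C_0xs\gamma(p/s^2)^{1/\gamma}$, or*

*(ii) $\|\mu\|^2\ge C_0x\gamma^22^{\gamma/2}\sqrt p$.*

*Then, for $W=\mu+G$, the inequality in (3.1) fails at this $\gamma$ with probability at most $C_0\{(x\gamma)^{-2}+\|\mu\|^{-2}\}$.*

*Proof.* Let $S$ be an index set with $\mu_S\ne0$. Projecting on $\mu_S$ shows that $\|W_S\|\ge\|\mu_S\|/2$, except with probability at most $4/\|\mu_S\|^2$. Apply Jensen's inequality on $S$. Off $S$, use stochastic monotonicity and Chebyshev's inequality. Except with probability at most $4/\|\mu_S\|^2+(x\gamma)^{-2}$,
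$$T(\gamma)-p\,\omega_\gamma\ge|S|\Big\{\Big(\frac{\|\mu_S\|^2}{4|S|}\Big)^{\gamma/2}-\omega_\gamma\Big\}-x\gamma\sigma_\gamma.\tag{S.6}$$

Under (i), let $S$ be the support of $\mu$. We have $s\omega_\gamma\le\sigma_\gamma\le\sqrt p\,\gamma^{\gamma/2}$. The right side of (S.6) is thus at least $\{(C_0x/4)^{\gamma/2}-1-x\gamma\}\sigma_\gamma$. This exceeds $c_0\gamma\sigma_\gamma$ if $C_0$ is large.

Under (ii), let $S=\{j:\mu_j^2\ge4\gamma\}$. Suppose first that $\|\mu_S\|^2\ge\|\mu\|^2/2$. By (S.5), the first term on the right of (S.6) is at least
$$\|\mu_S\|^2\gamma^{\gamma/2-1}/8\ge\|\mu\|^2\omega_\gamma/(16\gamma)\ge C_0x\gamma\sigma_\gamma/16,$$
which suffices.

Otherwise, replace $\mu$ by the vector $\mu'$ that equals $0$ on $S$ and $\mu/(2\gamma)$ off $S$. This makes $T(\gamma)$ stochastically smaller. We have $|\mu'_j|\le\gamma^{-1/2}$ and $\|\mu'\|^2\ge\|\mu\|^2/(8\gamma^2)$. All terms in the binomial expansion of $E(\mu_j'+G_j)^\gamma$ are nonnegative, so keeping the quadratic term gives
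$$ET(\gamma)-p\,\omega_\gamma\ge(\gamma/2)\omega_\gamma\|\mu'\|^2\ge C_0x\gamma\sigma_\gamma/16.$$
Minkowski's inequality and (S.5) give $E(\mu_j'+G_j)^{2\gamma}\le e^{2\sqrt e}\omega_{2\gamma}$. Hence ${\rm var}\{T(\gamma)\}\le28\sigma_\gamma^2$, and Chebyshev's inequality finishes the proof. ∎

*Theorem 1(ii).* The count of $\Gamma_Q$ is immediate. Choose $1<\Lambda_1<\Lambda_2<\Lambda_3<\Lambda$ with $Q<R(\Lambda_1)$, and take $\kappa^2=\Lambda_3/\Lambda$. Choose $0<b_1<b_2$ and $c>0$ such that
$$b_2^2/b_1^2>Q,\qquad h(b)\ge b^2/\Lambda_1+c\quad\text{on }[b_1,b_2].$$

If $s>\sqrt p$, apply Lemma 3(ii) with $\gamma=2$ and $x=m/(8C_0)$. The acceptance probability is $O(m^{-2})+o(1)$. From now on, suppose that $s\le\sqrt p$.

*Step 1: reduction to equal signals.* As a function of $\log s\in[0,\ell/2]$, the quantity $\sqrt{\nu(s)}$ is continuous. On each of its two pieces it is Hölder with exponent $1/2$ and constant $\sqrt2$. Hence
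$$\sqrt{\nu(i)}\le\sqrt{\nu(s)}+2\sqrt{\log(s/i)}\qquad(i\le s).$$
Since $\sum_{i\le s}\log(s/i)\le s$, Minkowski's inequality gives
$$\frac1s\sum_{i\le s}\nu(i)\le\{\sqrt{\nu(s)}+2\}^2\le\frac{\Lambda_3}{\Lambda_2}\nu(s)+C'$$
for a constant $C'$. For $m\ge2C'$, (S.4) now implies $\|\mu\|^2\ge\sum_{i\le s}\Lambda_2\{\nu(i)+m/2\}$. So for some $i\le s$, the $i$ largest values of $|\mu_j|$ are all at least $a\sqrt{\Lambda_2/\Lambda_1}$, where
$$a^2=\Lambda_1\{\nu(i)+m/2\}.$$

*Step 2: the maximum.* Put $t_0=\sqrt{2\ell}$, and suppose that $a+\sqrt{2\log i}\ge t_0$. Since $i\le\sqrt p$, we have $a\ge(\sqrt2-1)\sqrt\ell$. So the $i$ signals exceed $a$ by an amount tending to infinity. The largest of $i$ independent standard normal variables is at least $\sqrt{2\log i}-O_P(1)$, uniformly in $i$. Thus $P\{T(\infty)>t_0\}\to1$. This step covers every $i<p^{1/4}$, since then $a\ge\sqrt{\nu(i)}=t_0-\sqrt{2\log i}$.

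*Step 3: choosing a finite power.* Suppose instead that $a+\sqrt{2\log i}<t_0$. Then $i\ge p^{1/4}$, so $\nu(i)=\log(p/i^2)$ and $2a<t_0$.

The ratios of consecutive numbers $2\lceil Q^j\rceil$ tend to $Q$. For large $m$, one of these numbers, call it $\gamma$, therefore has $b=a/\sqrt\gamma\in[b_1,b_2]$. It satisfies $\gamma\ge m/(2b_2^2)$.

Let $z$ be the maximizer in (3.2), and put $t=z\sqrt\gamma$. The inequality $\gamma h(b)\ge\log(p/i^2)+c\gamma$ can be rewritten as
$$i\,e^{-(t-a)^2/2}\,t^\gamma\ge e^{c\gamma/2}\sqrt p\,(2\gamma/e)^{\gamma/2}.\tag{S.7}$$
Since $t^\gamma e^{-t^2/4}\le(2\gamma/e)^{\gamma/2}$, it follows that
$$f(t):=\log i-(t-a)^2/2+t^2/4-\ell/2\ge c\gamma/2.$$
The function $f$ decreases on $[2a,\infty)$, and $f(t_0)=\log i-(t_0-a)^2/2<0$. Therefore $t<t_0$. This has two consequences. First, $\gamma\le t^2<2\ell$, so $\gamma\in\Gamma_Q$. Second, $ie^{-(t-a)^2/2}\ge e^{c\gamma/2}$.

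*Step 4: rejection.* Let $N$ count the $i$ selected coordinates with $|W_j|\ge t$. We have $0<t-a\le\sqrt\gamma$, and $P(G_1\ge x)\ge\varphi(x)/(1+x)$ for $x\ge0$. So $N$ stochastically dominates a binomial variable with mean
$$n_0=i\,e^{-(t-a)^2/2}/(6\sqrt\gamma).$$
Thus $N\ge n_0/2$, except with probability at most $4/n_0\le24\sqrt\gamma\,e^{-c\gamma/2}$.

The other coordinates contribute at least $(p-i)\omega_\gamma-\gamma\sigma_\gamma$ to $T(\gamma)$, except with probability at most $\gamma^{-2}$. Also $i\omega_\gamma\le\sigma_\gamma$. Outside these two events, (S.5) and (S.7) give
$$T(\gamma)-p\,\omega_\gamma\ge\{e^{c\gamma/2}/(15\sqrt\gamma)-1-\gamma\}\sigma_\gamma.$$
For large $m$, this exceeds $c_0\gamma\sigma_\gamma$. Both exceptional probabilities tend to zero as $m\to\infty$, uniformly in $n$ and $\mu$. ∎

In the remaining proofs, take $\kappa^2=1/2$, $m\ge2$ and $y=\log(p/s^2)$. We always have $y\le\nu(s)$, since the difference for $s<p^{1/4}$ is $(\sqrt\ell-2\sqrt{\log s})^2$.

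*Theorem 2(i), upper bound.* Let $\Lambda=C\lambda_k$, $H=\log\Lambda$ and $C_1=2eC_0$. Use the powers
$$\gamma_j=2\lceil H/2\rceil\,\lfloor\Lambda H/C_1\rfloor^{j-1},\qquad j=1,\dots,k.$$
All of them tend to infinity, so it suffices to verify a condition of Lemma 3 with $x=1$.

If $y\le H$, then (S.4) gives $\|\mu\|^2\ge\sqrt{\Lambda p}$. Since $\gamma_1^22^{\gamma_1/2}=o(\sqrt\Lambda)$, condition (ii) holds for $\gamma_1$.

Now let $H<y\le\ell$. The intervals $[C_1\gamma_j/\Lambda,H\gamma_j]$ leave no gaps, and the first starts below $H$. Since $H\ge(\log\ell)/k$, for large $C$ the last one ends at
$$H\gamma_k\ge H^2\{\Lambda H/(2C_1)\}^{k-1}\ge\ell.$$
So $w=y/\gamma_j\in[C_1/\Lambda,H]$ for some $j$. The function $e^w/w$ is convex, and checking the two endpoints gives $e^w/w\le\Lambda/(2C_0)$. Hence $C_0s\gamma_je^w\le\Lambda sy/2\le\|\mu\|^2$, which is condition (i). ∎

*Theorem 2(ii), upper bound.* The stated power tends to infinity. It satisfies $\gamma=e^{o(D)}$, $p^{1/\gamma}\le e^D$ and $2^{\gamma/2}\le2e^D$. With $x=1$, Lemma 3(i) applies when $s\le\sqrt p$, and Lemma 3(ii) applies when $s>\sqrt p$. ∎

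*Theorem 3, upper bound.* Let $\Lambda=64\lambda$, which tends to infinity. If $s>\sqrt p$, apply Lemma 3(ii) with $\gamma=2$ and $x=\Lambda/(8C_0)$.

If $y\ge(g/4)\log(\ell/g)$, then $\max_j\mu_j^2\ge\Lambda y/2\ge8\ell$. The maximum then rejects with probability tending to one.

If $0\le y<(g/4)\log(\ell/g)$, let $\gamma$ be the largest even integer not exceeding $\min(g,y+2)$. Either $\gamma>y$ or $\gamma\ge g/2$, so $\gamma e^{y/\gamma}\le(y+2)\sqrt{\ell/g}$. Lemma 3(i) applies with $x=\Lambda/(2C_0\sqrt{\ell/g})$, which tends to infinity. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli 8*, 577–606.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics 45*, 923–958.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics 32*, 962–994.

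Giessing, A. and J. Fan (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

He, Y., G. Xu, C. Wu, and W. Pan (2021). Asymptotically independent U-statistics in high-dimensional testing. *The Annals of Statistics 49*, 154–181.

Hsieh, J.-T., D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

Kock, A. B. and D. Preinerstorfer (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. *Bernoulli 29*. arXiv:2103.11201.

Kock, A. B. and D. Preinerstorfer (2024). Enhanced power enhancements for testing many moment equalities: beyond the 2- and ∞-norm. arXiv:2407.17888.

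Macdonald, I. G. (1995). *Symmetric Functions and Hall Polynomials* (2nd ed.). Oxford University Press.

Mattner, L. and B. Roos (2007). A shorter proof of Kanter's Bessel function concentration bound. *Probability Theory and Related Fields 139*, 191–205.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 25*, 163–170.

Pan, W., J. Kim, Y. Zhang, X. Shen, and P. Wei (2014). A powerful and adaptive association test for rare variants. *Genetics 197*, 1081–1095.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum 34*, 335–343.

Wu, C., G. Xu, and W. Pan (2019). An adaptive test on high-dimensional parameters in generalized linear models. *Statistica Sinica 29*, 2163–2186.

Xu, G., L. Lin, P. Wei, and W. Pan (2016). An adaptive two-sample test for high-dimensional means. *Biometrika 103*, 609–624.

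Zhang, Y., R. Wang, and X. Shao (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.

Zhao, P., X. Zhang, and L. Feng (2026). Higher-order aggregation of spatial medians for high-dimensional location testing. arXiv:2612.31827.
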